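# A Sharp Scale Threshold for Robust Separation of Magnitude Residuals from Random Walk Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

MagResPE is a node positional encoding built from graph magnitude at a scale $q\in(0,1)$. For small $q$, it is known to separate connected graphs whose relative random walk probabilities (RRWP) have equal row-profile summaries up to a prescribed horizon. That result covers neither deep models nor untruncated walks, and it gives no margin independent of the horizon. We remove all three restrictions and locate the scale at which this becomes possible. For maximum degree $\Delta\ge3$, the threshold is $q=1/(\Delta-1)$, whatever the ridge parameter. Above it, one channel separates, by a fixed average margin per vertex, graphs that agree under any prescribed horizon at unlimited depth and under complete RRWP at any prescribed depth. Below it, the average margin of every such pair decays exponentially.

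## 1 Introduction

A Graph Transformer sees structure through its positional encodings. A second encoding is worth adding when it supplies something that the model cannot compute from the first. In finite precision, the added signal must also be large enough to survive rounding and pooling.

Anonymous (2026) proposed MagResPE as a complement to the RRWP encoding of GRIT (Ma et al., 2023). Their Theorem 2 takes connected $d$-regular graphs of equal order and girths $g_1<g_2$, and subdivides every edge into $L\ge2$ edges. If $2h<g_1L$, the subdivisions have the same horizon-$h$ row-profile summaries, while their residual multisets differ for all sufficiently small $q$.

Those authors note that the theorem covers neither arbitrary RRWP-equipped Transformers nor complete RRWP, and that it provides no fixed scale for the whole family. Their guaranteed gap for cycles decreases exponentially with the horizon. On their subdivision benchmark, four of the eight channels are lost to rounding. This paper therefore asks: *at which fixed scales does MagResPE keep a fixed advantage as the RRWP model becomes more powerful?*

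**Contributions.**

- For every $q>1/(\Delta-1)$, we construct connected graphs of maximum degree at most $\Delta$ whose residuals differ by a constant on average. Each pair defeats both a prescribed horizon at every depth and complete RRWP at a prescribed depth. The constant depends on neither prescription.
- We prove that no such family exists for $q<1/(\Delta-1)$.
- The same pairs are separated exactly at all but finitely many scales, including all small ones. No pair is separated if it agrees under unlimited horizon and unlimited depth together.

## 2 Related Work

### 2.1 Truncation and depth in walk encodings

We measure Transformers by color refinement with pair features, following Zhang et al. (2023) and Black et al. (2024). Flora et al. (2026) give $n$-vertex graphs that agree under $\Omega(n)$ adjacency powers but differ under one eigenspace projection. For complete spectral and walk encodings, Gai et al. (2025) show that every additional round adds power, answering a question of Arvind et al. (2024). These theorems concern exact distinguishability. They do not treat magnitude or give a margin independent of graph size.

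Our signed lift adapts the parity construction of Cai et al. (1992). The use of a long chain to delay refinement follows Fürer (2001) and Gai et al. (2025). The new ingredient is an amplifier that makes the residual carry the parity along the chain without attenuation.

### 2.2 Magnitude

Graph magnitude and its weightings are due to Leinster (2019). His Cartesian product formula suggested the amplifier, which acts as a product at only a few vertices and so respects the degree bound. The forest-normalized ridge residual is due to Anonymous (2026). Our bound below the threshold uses the classical approximation of an inverse by polynomials (Demko et al., 1984).

## 3 Preliminaries and Motivation

### 3.1 The magnitude residual

Graphs are finite, simple and connected, with distance $D$ and degrees $d_v$. For $q\in(0,1)$ and $\lambda>0$, put

$$Z(u,v)=q^{D(u,v)},\qquad b(v)=\frac{1-(d_v-1)q}{1+q},\qquad r=(Z^2+\lambda)^{-1}Z(\mathbf 1-Zb).$$

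The MagResPE channel is $\operatorname{sgn}(r)\log(1+|r|/q^2)$. Let $z$ be the square root of $-\lambda$ with positive imaginary part. Then

$$r=\operatorname{Re}x-b,\qquad x=(Z+z)^{-1}(\mathbf 1+zb). \tag{1}$$

For every real symmetric matrix $Z$, the operator norm of $(Z+z)^{-1}$ is at most $\lambda^{-1/2}$.

On a tree, $Zb=\mathbf 1$. Moreover, $(1-q^2)Z^{-1}$ has diagonal entries $1+(d_v-1)q^2$, entries $-q$ on edges, and zeros elsewhere (Anonymous, 2026, Proposition 4).

### 3.2 RRWP refinement

Let $P$ be the random walk matrix and $\Psi_h(u,v)=(P^k_{uv})_{0\le k\le h}$. The case $h=\infty$ is *complete RRWP*. Starting from a constant coloring $\mathrm{col}_0$, define

$$\mathrm{col}_{t+1}(u)=\Big(\mathrm{col}_t(u),\ \{\!\{(\Psi_h(u,v),\Psi_h(v,u),\mathrm{col}_t(v)):v\in V\}\!\}\Big).$$

Write $G\equiv_{h,t}H$ if the color multisets agree after $t$ rounds, and $G\equiv_{h,\infty}H$ if they agree for every $t$.

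One round determines the row-profile summary of Anonymous (2026). Further rounds bound Transformers that update nodes by attention over pairs, and update each pair from its own state and its endpoints, as GRIT does. Each layer costs one round, after one round for the initial node features. Since $P^k_{vu}=P^k_{uv}d_u/d_v$, a bijection that preserves degrees and outgoing profiles also preserves incoming ones.

### 3.3 Separation margin

For graphs of the same order $n$, set

$$\operatorname{dist}_p(G,H)=\min_{\pi}\Big(\frac1n\sum_v|r_G(v)-r_H(\pi v)|^p\Big)^{1/p},$$

where $\pi$ ranges over all bijections. This vanishes exactly when the residual multisets agree. We have $\operatorname{dist}_1\le\operatorname{dist}_2$, and both are at most the $\ell_\infty$ distance between the sorted residual vectors.

## 4 Amplified Parity Chains

### 4.1 Amplifiers

An *amplifier* is a connected graph $K$ of maximum degree at most $\Delta$, together with a set $\mathcal T$ of leaves that some group of automorphisms permutes transitively. These leaves are its *terminals*. Its *gain* is

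$$S=\sum_{w\in\mathcal T\setminus\{u\}}q^{D(u,w)},\qquad u\in\mathcal T.$$

Above the threshold, the gain can be arbitrarily large while a fixed fraction of the vertices are terminals (Lemma 4). This is the only use of the hypothesis $q>1/(\Delta-1)$.

### 4.2 The base graph

Fix an integer $s$ with $q^s\le1/4$. Given $h\ge1$, let $m=4h+2$. Let $\varepsilon$ be a negative power of two, and let $N=2^j\ge m$ satisfy $\varepsilon N\ge1$ and $\ell:=s(j+1)>2h$.

We first build a tree $B_0$ with *levels* $0,\dots,m$ and *links* $1,\dots,m$.

- Link $i$ starts as a path on three vertices, whose middle vertex $p_i$ is its *port*. For $0<i<m$, level $i$ has one *joint*, adjacent to the right end of link $i$ and the left end of link $i+1$.
- At the left end of link 1, root a complete binary tree of depth $j+1$, with every edge replaced by a path of length $s$. Keep one half, whose $N$ leaves are *plain*. In the other half, keep only the root paths of the $\varepsilon N$ leaves of one complete subtree, and call these leaves *active*. This tree belongs to link 1, and each of its leaves is adjacent to its own joint of level 0. Treat the right end of link $m$ symmetrically to obtain level $m$.
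- Attach a path joint–*stem*–*hub* to every joint.
- At every hub of levels 0 and $m$, root a copy of the following nine-vertex tree $Q$. The root has one child $w_0$, the children of $w_0$ are $w_1$ and $w'$, and $w'$ has one child $w_2$. Each of $w_1,w_2$ has two leaf children, which form *pair 1* and *pair 2*.

The copies of $Q$ form four *banks*, one plain and one active at each end. We regard an interior hub as a one-vertex rooted tree. Let $Y$ be the set of vertices of all the trees rooted at hubs, and put $g(w)=q^{\operatorname{depth}(w)}$ for $w\in Y$.

Now take one copy of $B_0$ for each point of $\mathcal T^m$. For every $i$ and every line of $\mathcal T^m$ in direction $i$, add a copy of $K$ whose terminals are identified with the ports $p_i$ on that line. Call the result $B$. These copies of $K$ also belong to link $i$. The connected components of a link are its *wires*.

### 4.3 The lift and the marks

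Introduce signs $\alpha_i,\beta_i\in\{\pm1\}$ for $0\le i\le m+1$. A vertex of the lift $\Gamma$ is a vertex of $B$ together with a record of some of these signs.

| Base vertex | Record |
|---|---|
| in link $i$ | $\alpha_i$ alone, or $\beta_i$ alone |
| joint or stem of level $i$ | $(\alpha_i,\alpha_{i+1})$, or $(\beta_i,\beta_{i+1})$ |
| in a copy of $Y$, at level $i$ | $(\alpha_i,\beta_i,\alpha_{i+1},\beta_{i+1})$ with $\alpha_i\beta_i=\alpha_{i+1}\beta_{i+1}$ |

Lifts of adjacent vertices are adjacent when one record extends or equals the other. Vertices in the first two rows lie on the $\alpha$-*rail* or the $\beta$-*rail*. Those in the last row are *labelled*, with label $\chi=\alpha_i\beta_i$.

Hubs connect the four lifts of each wire, so $\Gamma$ is connected. Nonterminal amplifier vertices keep their degrees, and all other degrees are at most three.

Choose $k\in\{1,2\}$. For $\eta=\pm1$, form $G_\eta$ from $\Gamma$ by joining the two leaves of pair $k$ in each lifted active tree with $\chi=+1$ at level 0, and in each with $\chi=\eta$ at level $m$. These edges are the *marks*, and $X_\eta$ is the set of their endpoints.

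## 5 At Which Scales Is the Separation Robust?

### 5.1 A fixed margin above the threshold

**Theorem 1.** *Let $\Delta\ge3$, $\lambda>0$ and $1/(\Delta-1)<q<1$. There is $c=c(\Delta,q,\lambda)>0$ such that, for every integer $h\ge1$, there are connected graphs $G_+,G_-$ of equal order and maximum degree at most $\Delta$ with*

$$G_+\equiv_{h,\infty}G_-,\qquad G_+\equiv_{\infty,h}G_-,\qquad \operatorname{dist}_1(G_+,G_-)\ge c.$$

In particular, the row-profile summaries of the pair agree at every horizon. Complete RRWP determines all distances, so the depth restriction applies even to a model that is given the matrix from which MagResPE is computed. The proof is in Appendices A.1–A.5.

**Interpretation.** A large gain turns each link into an almost exact linear constraint. Together, the constraints force a label-weighted sum to be equal at the two ends of the chain. The marks of $G_+$ are compatible with this equality, and those of $G_-$ conflict with it. The conflict splits the residual values on the plain banks, which contain a fixed fraction of all vertices.

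### 5.2 Exponential decay below the threshold

**Theorem 2.** *Let $\Delta\ge3$, $\lambda>0$, $\rho=(\Delta-1)q<1$ and $M=(1+q)/(1-\rho)$. If $G,H$ have maximum degree at most $\Delta$ and $G\equiv_{h,t}H$, where $1\le h,t\le\infty$, then*

$$\operatorname{dist}_2(G,H)\le\frac2\lambda\left[M\sqrt{1+\lambda}\;\rho^h+(M+\lambda)\Big(\frac{M^2}{M^2+\lambda}\Big)^{t/2}\right].$$

The constant $1/(\Delta-1)$ in Theorem 1 is therefore optimal. For maximum degree three, the scales $0.52$, $0.74$ and $0.95$ used by Anonymous (2026) admit a fixed margin, while their other five scales do not. The proof is in Appendix A.6.

### 5.3 Channels and exact separation

**Corollary 3.**

1. *Theorems 1 and 2 also hold for the signed-log channel, with different constant factors.*
2. *For the given $\lambda$, each pair in Theorem 1 has different residual multisets at all but finitely many scales in $(0,1)$.*
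3. *If $G\equiv_{\infty,\infty}H$, the residual multisets agree for all $q$ and $\lambda$.*

Part 2 extends small-$q$ separation from row-profile summaries to both stronger equivalences. Part 3 shows that the two equivalences cannot be merged. The proof is in Appendix A.7.

## 6 Conclusion

On graphs of maximum degree $\Delta$, the advantage of MagResPE over RRWP changes at $q=1/(\Delta-1)$. Below this scale, horizon and depth $O(\log(1/\delta))$ determine the residual to root-mean-square error $\delta$. Above it, a fixed margin remains as long as either resource is bounded.

**Scope.** The critical scale $q=1/(\Delta-1)$ itself is not settled here. Theorem 2 bounds an average, not the worst vertex. The witnesses form a new family and are very large, and $c$ is not optimized. The results do not cover higher-order architectures that update pairs through a third vertex.

## A Proofs

### A.1 Amplifiers of unbounded gain

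**Lemma 4.** *If $\Delta\ge3$ and $(\Delta-1)q>1$, there is $C=C(\Delta,q)$ such that amplifiers with $|V(K)|\le C|\mathcal T|$ have arbitrarily large gain.*

*Proof.* Choose an integer $g_0$ with $(\Delta-1)q^{1+1/g_0}>1$. There is a finite connected $\Delta$-regular graph $F$ of girth at least $g_0$ (Erdős & Sachs, 1963). Subdivide one edge and attach a leaf to the new vertex, obtaining $F'$.

Free groups are residually finite, so $F'$ has finite connected normal covers $K$ of arbitrarily large girth. Let $\mathcal T$ be the fiber over the leaf. The deck group is transitive on $\mathcal T$, and $|V(K)|=|V(F')||\mathcal T|$.

A nonbacktracking walk of length $t$ in $F$ uses the chosen edge at most $\lceil t/g_0\rceil$ times. Fix a terminal $u$ of the universal cover of $F'$. Lifting the walks that start at one endpoint of the chosen edge gives, for each $t$, at least $(\Delta-1)^t$ vertices within distance $t+t/g_0+3$ of $u$. Different $t$ give different vertices, so $\sum_vq^{D(u,v)}$ diverges.

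Degrees are bounded, and every vertex is within bounded distance of a terminal. Hence the sum over terminals also diverges. Each finite partial sum appears in $K$ once its girth is large enough. □

### A.2 Symmetries and RRWP equivalence

A *gauge* is a sign sequence $\theta=(\sigma_i,\tau_i)_{i=0}^{m+1}$ whose product $\sigma_i\tau_i$ is independent of $i$. This product is its *sign*. A gauge acts as an automorphism of $\Gamma$ by multiplying each recorded $\alpha_i$ by $\sigma_i$ and each $\beta_i$ by $\tau_i$. It multiplies labels by its sign.

The *type* of a vertex is its base vertex, together with its rail if it has one. Two unlabelled vertices of the same type are related by a gauge of either sign. Two labelled vertices $u,u'$ of the same type are related by a gauge of sign $\chi(u)\chi(u')$.

The symmetries of $K$ and of the binary trees also lift to $\Gamma$. So do the swaps within the leaf pairs and the reflection $i\mapsto m-i$ of the levels. All of these preserve labels. Combining them with gauges shows that the automorphisms of $\Gamma$ preserving the marks of $G_\eta$ are transitive on $X_\eta$.

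**Lemma 5.** *$G_+\equiv_{h,\infty}G_-$.*

*Proof.* Classify the vertices of $G_\eta$ by type, adding $\chi$ for labelled vertices of level 0 and $\eta\chi$ for the other labelled vertices. Class sizes do not depend on $\eta$. Let $u\in G_\eta$ and $u'\in G_{\eta'}$ lie in the same class.

The two groups of labelled vertices are more than $\ell>2h$ apart, so the radius-$h$ ball about $u$ misses one group. If it misses the second group, take a gauge of sign $+1$ sending $u$ to $u'$. Otherwise take one of sign $\eta\eta'$.

This gauge respects marks and classes outside the missed group. It therefore identifies the two balls and preserves degrees, classes and profiles on them. Vertices outside the balls have zero profiles, and their class counts agree by subtraction. By induction, the color at every round depends only on the class. □

**Lemma 6.** *$G_+\equiv_{\infty,h}G_-$.*

*Proof.* Allow the product $\sigma_i\tau_i$ to vary, with value $+1$ at indices $0,1$ and value $\eta\eta'$ at indices $m,m+1$. Call level $i$ a *break* if the products at $i$ and $i+1$ differ. Let $\theta$ multiply records as before, except that it fixes the hub lifts at breaks. This is a degree-preserving bijection $G_\eta\to G_{\eta'}$. It preserves all edges except the stem–hub edges at breaks.

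Suppose that, for each break $i$, the vertex $u$ records no sign of index $i$ or $i+1$. We claim that

$$P^t_{G_\eta}(u,v)=P^t_{G_{\eta'}}(\theta u,\theta v)\qquad\text{for all }t,v. \tag{2}$$

Negating $\alpha_i$ and $\beta_i$ together is an automorphism of both graphs that fixes $u$ and $\theta u$. The same holds at index $i+1$. So both walk distributions are constant on each stem type at a break. A hub lift there has one stem neighbor on each rail and no other neighbors, so the distributions are also constant on each hub type there. The mass received along these stem–hub edges is thus independent of which lifts are joined. Induction on $t$ proves (2).

For $0\le t\le h$, let the partition $\mathcal P_t$ record the type, together with $\chi$ at levels at most $2t$ and $\eta\chi$ at levels at least $m-2t$. We show by induction that $\mathrm{col}_t$ depends only on the $\mathcal P_t$-class. This is clear for $t=0$.

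Let $t<h$, $i=2t+1$ and $i'=m-2t-1$, so that $i'\ge i+4$. Take $u\in G_\eta$ and $u'\in G_{\eta'}$ in the same $\mathcal P_{t+1}$-class. Prescribe the product $+1$ at indices up to $i$, the product $\eta\eta'$ at indices above $i'$, and one constant in between, chosen as follows.

- If $u$ records an index at most $i+1$, use $+1$. The only possible break is $i'$.
- If $u$ records an index at least $i'$, use $\eta\eta'$. The only possible break is $i$.
- Otherwise all indices of $u$ lie in $[i+2,i'-1]$. Use $\chi(u)\chi(u')$ if $u$ is labelled, and either value if it is not.

In each case some $\theta$ with these products sends $u$ to $u'$. It preserves $\mathcal P_t$ and satisfies the hypothesis of (2). Hence $\mathrm{col}_{t+1}(u)=\mathrm{col}_{t+1}(u')$. The class sizes of $\mathcal P_h$ do not depend on $\eta$, which completes the proof. □

### A.3 Solutions on the pendant tree

Let $Z_Q$ be the magnitude kernel of $Q$. The vector $g$ is its column at the root.

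**Lemma 7.** *The vectors $v\in\mathbb C^Q$ with $(Z_Q+z)v\in\mathbb Cg$ form a line. For nonzero $v$ on this line:*

- *all entries are nonzero;*
- *the ratio of each nonroot entry to its parent's entry is nonreal;*
- *$v$ is constant on each leaf pair, with different values $v_1\ne v_2$ on the two pairs.*

*Proof.* The matrix $Z_Q+z$ is invertible, so the solutions form a line. Multiply the condition by $Z_Q^{-1}$, which sends $g$ to the indicator of the root. At a nonroot vertex $w$ this gives

$$\Big(\frac{1-q^2}{z}+1+(d_w-1)q^2\Big)v(w)=q\sum_{u\sim w}v(u).$$

Working upward from the leaves, we obtain $v(w)=t_w\,v(\operatorname{parent}w)$, where

$$\frac q{t_w}=\frac{1-q^2}{z}+1+\sum_{u\text{ child of }w}(q^2-qt_u).$$

Inductively, the right side has negative imaginary part, so $\operatorname{Im}t_w>0$. This proves the first two assertions. The ratio $t_w$ depends only on the subtree below $w$. Hence $v$ is constant on each pair, and $v_2/v_1=t_{w'}\ne1$. □

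### A.4 The kernel on odd functions

From here through A.5, $Z$ is the kernel of $\Gamma$ and $R=(Z+z)^{-1}$.

A function on $\Gamma$ is *odd* if every gauge multiplies it by the sign of that gauge. Odd functions vanish on unlabelled vertices and are multiples of $\chi$ on each labelled type. The kernel $Z$ preserves oddness because gauges are automorphisms.

For hubs $o,o'$ of $B$ and a lift $u$ of $o$, define

$$J(o,o')=\chi(u)\sum_{u'}\chi(u')\,q^{D(u,u')},$$

where $u'\ne u$ ranges over the lifts of $o'$. By gauge symmetry, this does not depend on $u$.

**Lemma 8.** *Let $o\ne o'$. If their joints are attached to a common wire, then $J(o,o')=-2(1-q^2)q^{D_B(o,o')}$. Otherwise $J(o,o')=0$. The number $J(o,o)$ depends only on $q$ and on whether $o$ is at an end level.*

*Proof.* Suppose that there is no common wire. A base geodesic from $o$ to $o'$ then passes from one wire to another through a joint. Joints admit every pair $(\alpha_i,\alpha_{i+1})$, so this geodesic lifts along the $\alpha$-rail between any prescribed lifts of its endpoints. All these distances are equal, and the labels sum to zero.

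Now let $\Omega$ be a common wire, in link $i$. Let $\Omega^+$ consist of $\Omega$ and its joints, stems and hubs. Retract $B$ onto $\Omega^+$ by resetting all coordinates except the $i$th, collapsing the other links and levels to the appropriate joint, and collapsing each copy of $Q$ to its root. Every edge maps to an edge or is collapsed. Thus $d=D_B(o,o')$ is attained in $\Omega^+$.

An excursion into a collapsed part adds at least two steps to a walk from $o$ to $o'$. So does any unnecessary use of a pendant path of $\Omega^+$. A path of length at most $d+1$ between lifts therefore has the form hub, stem, joint, wire vertices, joint, stem, hub. Such a path preserves $\alpha_i$ or $\beta_i$.

It follows that $D(u,u')=d$ if $u,u'$ agree in $\alpha_i$ or $\beta_i$, and $D(u,u')\ge d+2$ otherwise. In the latter case equality holds, since two steps through the $\beta$-stem of $u$ negate its $\alpha$-signs. Each value of $(\alpha_i,\beta_i)$ occurs in two lifts of $o'$. Hence $J(o,o')=2q^d(1-1-1+q^2)$.

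Finally, the other lifts of $o$ lie at distances $2,2,4,6,6,6,8$ from $u$ at an end level, with relative labels $-,-,+,+,-,-,+$. At an interior level, the last distance is $6$. □

For $y\in\mathbb C^Y$, let $\hat y$ be the odd function equal to $\chi y$ over every copy of $B_0$. Define $a_i\in\mathbb R^Y$ by $a_i(w)=q^{D_{B_0}(w,p_i)}$ at levels $i-1$ and $i$, and $a_i(w)=0$ elsewhere.

Each lifted pendant tree meets the rest of $\Gamma$ only at its root. Lemma 8 therefore shows that $Z$ acts on the functions $\hat y$ through the real symmetric matrix

$$Z_0-2(1-q^2)\,S\sum_{i=1}^m a_ia_i^\top. \tag{3}$$

The sum collects the terms from other copies of $B_0$. The matrix $Z_0$ collects those from the same copy and does not depend on $K$. For $w,w'$ in the trees rooted at $o,o'$, it is

$$Z_0(w,w')=\mathbf 1[o=o']\,q^{D_{B_0}(w,w')}+J(o,o')\,g(w)g(w').$$

For an end hub $o$, put

$$T=Z_Q+\Big(J(o,o)-2(1-q^2)\sum_{t\ge1}2^{t-1}q^{2st+6}\Big)gg^\top,\qquad v=(T+z)^{-1}g.$$

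The series converges because $q^s\le1/4$. The vector $v$ depends only on $q$, $s$ and $\lambda$, and it is a nonzero point of the line in Lemma 7. Also $g^\top v\ne0$, since its imaginary part is negative.

Let $f\in\mathbb R^Q$ equal $1/2$ on pair $k$ and zero elsewhere. Decompose $\mathbf 1_{X_\eta}=\bar f+f_\eta$ as follows. The gauge-invariant part $\bar f$ equals $f$ on every lifted active tree. The odd part $f_\eta$ equals $\chi f$ on the active trees of level 0 and $\eta\chi f$ on those of level $m$. Both vanish elsewhere.

Below, $o(1)$ denotes an error that, for fixed $h$ and $\varepsilon$, can be made arbitrarily small by taking first $N$ and then $S$ large.

**Lemma 9.** *Let*

$$\Lambda=-\frac{\varepsilon}{1+\varepsilon}\cdot\frac{v^\top f}{v^\top g}.$$

*Up to a uniform error $o(1)$, the function $Rf_\eta$ vanishes outside the banks. On the trees of level 0 it equals $\chi$ times the vector below, and on those of level $m$ it equals $\eta\chi$ times that vector.*

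| | plain | active |
|---|---|---|
| $\eta=+1$ | $0$ | $(T+z)^{-1}f$ |
| $\eta=-1$ | $\Lambda v$ | $(T+z)^{-1}f+\Lambda v$ |

*Proof.* Write $f_\eta=\hat F$ and $Rf_\eta=\hat y_S$. By (3), $\|y_S\|\le\lambda^{-1/2}\|F\|$. Pairing the equation for $y_S$ with its conjugate gives $\sum_i|a_i^\top y_S|^2\to0$ as $S\to\infty$ with $N$ fixed. Every limit point $y$ therefore lies in $\mathcal K=\{y:a_i^\top y=0\text{ for all }i\}$ and satisfies

$$y'^\top(Z_0+z)y=y'^\top F\qquad\text{for all }y'\in\mathcal K. \tag{4}$$

This problem has at most one solution: test a difference of solutions against its conjugate and take imaginary parts. Hence $y_S\to y$. By symmetry, $y$ equals one vector $y_P$ on all plain trees of level 0 and one vector $y_A$ on all active trees of level 0. Reflection multiplies $y$ by $\eta$.

Consider any vector with these symmetries, and put $\mu=g^\top(y_P+\varepsilon y_A)$. The first $m-1$ constraints of $\mathcal K$ say that its value at the hub of interior level $i$ is $(-1)^iNq^\ell\mu$. Since $m$ is even, the last constraint says that $\eta\mu=\mu$. So $(y_P,y_A)$ is free when $\eta=+1$, and is constrained by $\mu=0$ when $\eta=-1$.

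Restrict (4) to these vectors, divide by $2N$, and let $N\to\infty$. We have $Nq^\ell\le2^{-j}\to0$. Hence all terms involving interior hubs vanish in the limit, as do the couplings between plain and active banks. Within a bank, each hub has $2^{t-1}$ other hubs at distance $2st+6$, for each $t$ up to the binary depth of that bank. The limiting problem is therefore

$$y_P'^\top(T+z)y_P+\varepsilon\,y_A'^\top(T+z)y_A=\varepsilon\,y_A'^\top f,$$

with the constraint $\mu=0$ on both $y$ and $y'$ when $\eta=-1$. It has fixed dimension and is nonsingular by the same imaginary-part argument, so the solutions converge to its solution.

For $\eta=+1$ this gives the first row of the table. For $\eta=-1$, there is a scalar $\Lambda$ with $(T+z)y_P=\Lambda g$ and $(T+z)y_A=f+\Lambda g$. The constraint $\mu=0$ gives the stated value of $\Lambda$. □

### A.5 Proof of Theorem 1

Use the amplifiers of Lemma 4. Lemmas 5 and 6 give both equivalences for either choice of $k$, so it remains to bound the margin. Constants in this proof depend only on $\Delta$, $q$ and $\lambda$.

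Since $N\ge m$, the order is $n=\Theta(N|\mathcal T|^m)$. The lifts of any one position of $Q$ in the plain banks thus form at least a constant fraction of the vertices. The lifted active trees form a fraction $O(\varepsilon)$.

**Choosing the marks.** Let $x$ and $b$ be the vectors in (1) for the unmarked graph $\Gamma$. They are invariant under its automorphisms, and $(Z+z)(x-b)=\mathbf 1-Zb$.

Restrict this equation to a lifted active tree. The vertices outside the tree contribute a multiple of $g$ to each side. The vector $b$ differs from the forest reference of $Q$ only at the root, so the whole right side is a multiple of $g$. Thus $x=b+\zeta v$ on every active tree, for one $\zeta\in\mathbb C$.

Put $\kappa=q-q^2$ and $A_0=(\kappa+zq)/(1+q)\ne0$. For $k=1,2$, define

$$A_k=\kappa\,x(\text{pair }k)+\frac{zq}{1+q}=A_0+\kappa\zeta v_k.$$

Then $v_2A_1-v_1A_2=(v_2-v_1)A_0$. By Lemma 7, we can choose $k$ so that $A=A_k$ satisfies

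$$|A|\ge\frac{|v_2-v_1|\,|A_0|}{|v_1|+|v_2|}=:c_0>0. \tag{5}$$

**The effect of the marks.** A mark changes only the distance between its two endpoints, raising that kernel entry by $\kappa$. It lowers $b$ by $q/(1+q)$ at both endpoints. The solution $x_\eta$ of (1) on $G_\eta$ is constant on $X_\eta$, by the transitivity noted in A.2. So is $R\mathbf 1_{X_\eta}$, whose value there we call $\gamma_\eta$. Substitution gives

$$x_\eta=x+\varphi_\eta R\mathbf 1_{X_\eta},\qquad \varphi_\eta=-\frac{A}{1+\kappa\gamma_\eta}. \tag{6}$$

To bound the denominator, let $Z_\eta$ be the kernel of $G_\eta$. Then

$$(Z_\eta+z)R\mathbf 1_{X_\eta}=(1+\kappa\gamma_\eta)\mathbf 1_{X_\eta},$$

so the denominator is nonzero. The numbers $\gamma_\eta$ and $\gamma_\eta/(1+\kappa\gamma_\eta)$ are the Rayleigh quotients of $R$ and $(Z_\eta+z)^{-1}$ at $\mathbf 1_{X_\eta}$. Both have modulus at most $\lambda^{-1/2}$. Hence $1+\kappa\gamma_\eta$ and its reciprocal have modulus at most $1+\kappa\lambda^{-1/2}$, and $|\varphi_\eta|=\Theta(|A|)$.

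Since $v^\top f=v_k\ne0$, we have $|\Lambda|=\Theta(\varepsilon)$. Evaluating Lemma 9 at a marked vertex of level 0 gives $\gamma_--\gamma_+=\Lambda v_k+o(1)$. Therefore

$$|\varphi_--\varphi_+|\le(O(\varepsilon)+o(1))\,|A|. \tag{7}$$

**Comparing the residuals.** Let $\iota$ apply a fixed gauge of sign $-1$ to the labelled vertices of level $m$, and fix all other vertices. It maps $X_+$ to $X_-$ and preserves every gauge-invariant function. Define

$$\bar r=\operatorname{Re}(x+\varphi_+R\bar f)-b,\qquad \delta=\operatorname{Re}\big((\varphi_--\varphi_+)R\bar f\big).$$

The root mean square of $\bar f$, and hence of $R\bar f$, is $O(\sqrt\varepsilon)$. By (7), the mean of $|\delta|$ is at most $(O(\varepsilon^{3/2})+o(1))|A|$.

Let $r_\eta$ be the residual of $G_\eta$. By (6) and Lemma 9, at position $w$ of a lifted plain tree,

$$r_+=\bar r+o(1)|A|,\qquad r_-\circ\iota=\bar r+\chi\operatorname{Re}\big(\varphi_-\Lambda v(w)\big)+\delta+o(1)|A|. \tag{8}$$

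On active trees, $r_-\circ\iota-r_+=\delta+(O(\varepsilon)+o(1))|A|$. At all remaining vertices, this difference is $\delta+o(1)|A|$.

The entries of $v$ at the root and its child have a nonreal ratio. So one of these two positions, $w^*$, satisfies

$$\big|\operatorname{Re}(\varphi_-\Lambda v(w^*))\big|=\Omega(\varepsilon|A|).$$

By symmetry, $\bar r$ takes a single value $r^*$ on all plain lifts of $w^*$. Let $\psi(t)=|t-r^*|$, which is convex and 1-Lipschitz.

The labels $\pm1$ are equally frequent in each labelled type, and $\bar r$ is constant on each type. By convexity, the term containing $\chi$ in (8) cannot decrease the average of $\psi$ on any type. At $w^*$, it increases that average by $|\operatorname{Re}(\varphi_-\Lambda v(w^*))|$. Bounding all other terms by the Lipschitz property gives

$$\frac1n\sum_u\psi(r_-(u))-\frac1n\sum_u\psi(r_+(u))\ge\big(c_1\varepsilon-C_1\varepsilon^{3/2}-o(1)\big)|A|$$

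for constants $c_1,C_1>0$. The left side is at most $\operatorname{dist}_1(G_+,G_-)$.

Fix $\varepsilon$, independently of $h$, with $C_1\sqrt\varepsilon\le c_1/4$. Given $h$, choose $N$ and then $S$ so that the $o(1)$ term is at most $c_1\varepsilon/4$ for both values of $k$. By (5), the margin is at least $c=c_0c_1\varepsilon/2$. □

### A.6 Proof of Theorem 2

Use the root-mean-square norm on vectors. A sphere of radius $i\ge1$ has at most $\Delta(\Delta-1)^{i-1}$ vertices. Let $Z_{\le h}$ keep the entries of $Z$ at distances at most $h$. Bounding the norms of symmetric matrices by their row sums gives

$$\|Z_{\le h}\|\le M,\qquad \|Z-Z_{\le h}\|\le M\rho^h.$$

Since $\rho<1$, we have $0<b\le1$. By the resolvent identity, replacing $Z$ by $Z_{\le h}$ in (1) changes $x$ by at most $M\rho^h\sqrt{1+\lambda}/\lambda$. The real part of the new vector is

$$(Z_{\le h}^2+\lambda)^{-1}y,\qquad y=Z_{\le h}\mathbf 1+\lambda b,\qquad \|y\|\le M+\lambda.$$

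For finite $t$, approximate it by

$$\frac1{M^2+\lambda}\sum_{i=0}^{\lceil t/2\rceil-1}\Big(\frac{M^2-Z_{\le h}^2}{M^2+\lambda}\Big)^i y. \tag{9}$$

The omitted geometric tail has norm at most $\frac{M+\lambda}{\lambda}\big(\frac{M^2}{M^2+\lambda}\big)^{t/2}$.

The profile $\Psi_h(u,v)$ determines $Z_{\le h}(u,v)$, because $D(u,v)$ is the first time at which the walk probability is positive. One round therefore determines $b$ and $y$, and each multiplication by $Z_{\le h}$ costs one more round. Thus (9) minus $b$ is the same function of $\mathrm{col}_t$ on both graphs.

Match the vertices of $G$ and $H$ by color, and add the two approximation errors on each graph. This proves the bound. The case $t=\infty$ follows by taking a limit. □

### A.7 Proof of Corollary 3

**Part 1.** The channel map is $q^{-2}$-Lipschitz, which transfers Theorem 2.

For Theorem 1, equation (1) bounds the root mean square of each residual by some $C_0=C_0(\Delta,\lambda)$. Put $L=8C_0^2/c$. Under any bijection, the matched pairs in which either residual exceeds $L$ in modulus contribute at most $4C_0^2/L=c/2$ to the mean absolute difference. On $[-L,L]$, the channel map has slope at least $1/(q^2+L)$. The channel margin is therefore at least $c/(2(q^2+L))$.

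**Part 2.** The two multisets differ at the given scale, so one of their first $n$ power sums differs there. For fixed graphs and fixed $\lambda$, this difference is a rational function of $q$ with no poles in $(0,1)$. It is not identically zero, so it has finitely many zeros.

**Part 3.** Apply (9) with $h=\infty$ and $M=n$, which bounds $\|Z\|$ at every scale. For each $t$, the resulting approximations to the residual have equal multisets on $G$ and $H$. They converge to the residuals as $t\to\infty$. □
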